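# The Cost of a Missing First State in Meta-Learning of Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning for few-shot identification of linear time-invariant (LTI) systems relies on a prior centred at the mean transition matrix of a population of tasks. Training tasks are sometimes restarted from an isotropic state and sometimes cut as windows from running recordings. We show that this choice changes the sample complexity drastically, even with known isotropic Gaussian noise and transition matrices of norm at most $1/2$.

From $M$ restarted tasks, each entry of the mean can be estimated at rate $M^{-1/2}$ in every dimension $d$. Now withhold the first state and observe $T\ge\log(dM)$ transitions per task. For systems of depth $r$, meaning $A^{r+1}=0$, we prove that the minimax error is $\min\{1,\sqrt{(1+d^{r-1}/T^r)/M}\}$ up to constants depending on $r$. Without a depth bound, and with $T=d^{1-\gamma}$, consistent estimation is possible if and only if $M$ is superpolynomial in $d$.

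The main difficulty is that the state covariance is determined by the dynamics, so it cannot be varied as a nuisance parameter. We overcome this with a noncommutative construction and a contraction argument along a chain of Wishart observations.

## 1 Introduction

When a dynamical system must be identified from fewer transitions than it has coordinates, most of the estimate comes from the prior. Huang and Michailidis (2026) learn a matrix-normal prior from related tasks and adapt it to a new system by a conjugate update. Their guarantees are conditional on the learned prior, and they leave its dependence on the number of training tasks to future work.

Their experiments build tasks in two ways. Synthetic tasks start from an isotropic Gaussian state, whereas fMRI tasks are windows cut from ongoing runs. A stable system forgets its initial state geometrically fast, so the two protocols look interchangeable. We ask whether they are:

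> *How many tasks are needed to learn the prior mean when the training trajectories are already running?*

The answer is that almost all the easily accessible information lies in the first transition. The initial state is independent of the transition matrix. Every later state has been shaped by that matrix, and a short window does not suffice to undo the effect.

The contributions are as follows.

- We determine the minimax rate, up to constants, for systems of each fixed depth $r$. Windows match restarted tasks exactly when $T\gtrsim d^{1-1/r}$ (Theorem 1).
- For general systems we determine the order of the exponent in the minimax rate. No polynomial number of tasks gives consistency when $T=d^{1-\gamma}$ (Theorem 2 and Corollary 1).
- We deduce that no meta-learner has excess identification error bounded by $d^{C}M^{-c}$ on windowed tasks (Corollary 2).

## 2 Related Work

**Identification from one or many trajectories.** Simchowitz et al. (2018) analyse a single trajectory. Tu et al. (2022) show the benefit of resets when all trajectories share one system. Work on heterogeneous systems assumes a shared basis (Modi et al., 2024) or a finite mixture (Chen and Poor, 2022; Bakshi et al., 2023). We make no such assumption and estimate only the population mean.

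**Random-coefficient autoregressions.** In the scalar case, moments of a random autoregressive coefficient can be recovered from a few autocovariances (Robinson, 1978; Pesaran and Yang, 2023). Under weak assumptions on the errors, the mean coefficient in a dynamic panel may be unidentified (Chamberlain, 2022; Lee, 2025). Our mean is identified from five transitions in every dimension (Section 5.2). The obstacle here is the number of tasks.

**Regression with unknown design covariance.** The closest results concern a single i.i.d. regression sample. Verzelen and Gassiat (2018) prove an impossibility result for the explained variance. Kong and Valiant (2018) show that accuracy $\epsilon$ requires about $d^{1-1/\log(1/\epsilon)}$ samples for well-conditioned designs. Lu (2026) treats linear functionals in proportional dimension. We take from this literature the use of random rotations for lower bounds and of polynomials in covariances for upper bounds. Its lower bounds choose the covariance separately from the coefficients. That is impossible here, because $\Gamma=I+A\Gamma A^\top$. We know of no earlier counterpart to the depth law or to the effect of the first state.

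**Proof techniques.** Lemma 2 uses the circular element and Wick polynomials of free probability (see Nica and Speicher, 2006). Proposition 3 is in the spirit of information percolation and of coupling bounds for noisy channels (Polyanskiy and Wu, 2016, 2020).

## 3 Problem Formulation

Task $m\in[M]$ evolves in $\mathbb R^d$, $d\ge2$, according to
$$x_{m,t+1}=A_mx_{m,t}+\xi_{m,t+1}.$$
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $c,C$ are positive absolute constants.

**Assumption 1 (Uniform contraction).** $\|A_m\|\le1/2$ almost surely.

**Assumption 2 (Isotropic Gaussian inputs).** The vectors $x_{m,0}$ and $\xi_{m,t}$ are independent $\mathcal N(0,I_d)$, and independent of the transition matrices.

**Assumption 3 (Common environment).** The $A_m$ are i.i.d. from an unknown law $\pi$ with mean $W$.

These conditions are special cases of Assumptions 1–3 of Huang and Michailidis (2026).

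The learner sees the window $x_{m,t_0},\dots,x_{m,t_0+T}$ of each task, where $T\ge1$ and the offset $t_0\in\{0,1,\dots,\infty\}$ is known. Offset $0$ is the restart protocol, offset $1$ withholds one state, and offset $\infty$ means stationarity.

Let $\Pi_\infty$ be the class of all environments satisfying Assumption 1. Let $\Pi_r\subset\Pi_\infty$ contain those with $A^{r+1}=0$ almost surely. It includes networks in which every directed path has at most $r$ edges, in a basis that may vary between tasks. We study
$$\mathcal R_r(t_0)=\inf_{\widehat W}\ \sup_{\pi\in\Pi_r}\ \mathbb E\,|\widehat W_{21}-W_{21}| .$$
All our upper bounds hold for every entry of $W$.

## 4 Learning the Prior Mean

We first treat restarted tasks. We then give an estimator and a family of hard environments for windows, and combine them in Section 4.4. All proofs are in Appendix A.

### 4.1 Restarted Tasks

**Proposition 1 (Dimension-free rate).** For every $r\in\{1,\dots,\infty\}$, we have $\mathcal R_r(0)\le2/\sqrt M$. For every offset, $\mathcal R_r(t_0)\ge1/(16\sqrt M)$.

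### 4.2 A Lag-Product Estimator

Let $\Gamma=\sum_{j\ge0}A^j(A^j)^\top$, and let $C_h=A^h\Gamma$ be the stationary autocovariance at lag $h$. Multiplying $\Gamma=I+AC_1^\top$ by $A^h$ gives $A^h=C_h-A^{h+1}C_1^\top$. Iterating,
$$A=\sum_{j=0}^{k}(-1)^jC_{j+1}(C_1^\top)^j+(-1)^{k+1}A^{k+2}(C_1^\top)^{k+1}.\tag{1}$$

We estimate each factor on its own block of the window. Put $\ell=\lfloor T/(3k+3)\rfloor$ and $s_i=t_0+(3i+1)\ell$ for $0\le i\le k$. For each task define
$$\widehat C^{(i)}_h=\frac1\ell\sum_{t=s_i}^{s_i+\ell-1}x_{t+h}x_t^\top,\qquad 
\widehat A=\sum_{j=0}^k(-1)^j\,\widehat C^{(0)}_{j+1}\,\widehat C_1^{(1)\top}\cdots\widehat C_1^{(j)\top}.$$
Let $\widehat W$ be the average of $\widehat A$ over tasks, with entries clipped to $[-\frac12,\frac12]$.

**Proposition 2 (Risk of the estimator).** Suppose $\ell\ge k+1$. Put $\varrho=33\max\{1,d/\ell\}$ and $\alpha_j=\operatorname{ess\,sup}\|A^j\|$. For every offset,
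$$\mathbb E|\widehat W_{21}-W_{21}|\le\alpha_{k+2}\Big(\frac23\Big)^{k+1}+\frac1{\sqrt M}+7\sqrt{\frac{\varrho^k}{M\ell}}+M(k+1)\sqrt d\,\alpha_\ell .$$

### 4.3 Hard Environments

Each additional factor in (1) costs about $d/T$ in variance. To show that this cost is unavoidable, we need a system in which one coordinate drives another, although no short product of covariances detects the coupling.

Here is the simplest example. Let a noise coordinate $h$ drive $u$ and $g$, each with weight $\lambda$, and let
$$y_{t+1}=\epsilon u_t-\epsilon(1+\lambda^{-2})g_t+\text{noise}.$$
Then $\operatorname{Cov}(y_1,u_0)=\epsilon$, but $\operatorname{Cov}(y_s,u_t)=0$ whenever $s,t\ge1$. We now extend this cancellation to products of $k$ covariances.

Fix $k\ge1$ and consider words in two noncommuting letters $\mathsf a,\mathsf b$. For a matrix $F$, let $w(F)$ denote the word $w$ evaluated at $\mathsf a=F$ and $\mathsf b=F^\top$. A restarted system $z_t$ with transition matrix $F$ has $\operatorname{Cov}(z_s,z_t)=c_{s,t}(F)$, where
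$$c_{s,t}=\sum_{j=0}^{\min(s,t)}\mathsf a^{s-j}\mathsf b^{t-j}.$$

The *height* of a word is its number of $\mathsf b$'s minus its number of $\mathsf a$'s. A word is *admissible* if every suffix has height in $[0,k]$. Let $\mathcal W_k$ be the set of words with at most $k$ maximal runs of $\mathsf a$. This set is closed under deleting letters. It contains every word in a product of at most $k$ factors $c_{s,t}$.

**Lemma 1 (Annihilating functional).** There is a linear functional $\varphi$ on polynomials in $\mathsf a,\mathsf b$ such that:

1. $\varphi(1)=1$, $|\varphi(w)|\le2^{|w|}$, and $\varphi(w)=0$ unless $w$ is admissible of height $0$;
2. $\varphi(w)=0$ if $w\in\mathcal W_k$ and $|w|>4k$;
3. $\varphi(c_{s_1,t_1}\cdots c_{s_j,t_j})=0$ if $1\le j\le k$, $s_1\ge0$, and all other indices are at least $1$.

**Lemma 2 (Realization by a contraction).** There are $p<2^{8k+1}$, $F\in\mathbb R^{p\times p}$, $\beta\in\mathbb R^p$ and $\epsilon_k\ge2^{-44k-3}$ such that $\|F\|\le\frac14$, $F^{k+1}=0$, $\|\beta\|=\frac14$, and
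$$\beta^\top w(F)e_1=\epsilon_k\varphi(w)\qquad\text{for all }w\in\mathcal W_k .$$

For $|\theta|\le1$, consider the system with state $(z,y)\in\mathbb R^p\times\mathbb R$ and transition matrix
$$B_\theta=\begin{pmatrix}F&0\\ \theta\beta^\top&0\end{pmatrix}.$$
It satisfies $\|B_\theta\|\le\frac12$ and $B_\theta^{k+2}=0$.

Pad $B_\theta$ with zeros to dimension $d>p$. Order the coordinates so that $u=e_1^\top z$ is first and $y$ is second. Then conjugate by $I_2\oplus U$, where $U$ is Haar distributed on $O(d-2)$. This defines an environment $\pi_\theta\in\Pi_{k+1}$ in which $A_{21}=\theta\epsilon_k$ almost surely.

**Proposition 3 (Indistinguishability).** There is an absolute constant $C_0$ with the following property. Let $t_0\ge1$, $0<\theta\le1$, and
$$\bar T=T+2^{8k}+\log(dM),\qquad \eta=C_0k\bar T/d.$$
If $\eta\le1$ and $MT\theta^2\eta^k\le\frac18$, then the laws of $M$ windows under $\pi_\theta$ and $\pi_{-\theta}$ are within total variation distance $\frac12$. Consequently $\mathcal R_{k+1}(t_0)\ge\theta\epsilon_k/2$.

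### 4.4 Theoretical Analysis

**Theorem 1 (Minimax rate at finite depth).** Let $r\ge1$, $t_0\in\{1,\dots,\infty\}$ and $T\ge\max\{3r(r+1),\log(dM)\}$. Up to positive factors depending only on $r$,
$$\mathcal R_r(t_0)\asymp\min\left\{1,\ \sqrt{\frac1M\Big(1+\frac{d^{\,r-1}}{T^{\,r}}\Big)}\right\}.$$

Thus, for $T\le d^{1-1/r}$, withholding one state multiplies the number of tasks required by $d^{r-1}/T^r$. Withholding further states costs at most a constant factor more.

**Theorem 2 (Unbounded depth).** Let $t_0\in\{1,\dots,\infty\}$, $d\ge C$ and $T\le d/\log^2d$. Suppose that
$$\kappa:=\frac{\log(MT)}{\log(d/T)}\le c\log d .$$
Then
$$\mathcal R_\infty(t_0)\ge c\,\big(M^{-1/2}+2^{-88\kappa}\big).$$
If also $T\ge\log^3d$, then
$$\mathcal R_\infty(t_0)\le C\,\big(M^{-1/2}+3^{-\kappa/4}\big).$$

The second term is $(MT)^{-\Theta(1/\log(d/T))}$. The exponent of the sample size therefore tends to zero as the windows become short relative to the dimension.

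**Corollary 1 (Superpolynomially many tasks).** Fix $\gamma\in(0,1)$ and $t_0\ge1$. Let $T=\lceil d^{1-\gamma}\rceil$ and $d\to\infty$. Then $\mathcal R_\infty(t_0)\to0$ if and only if $\log M/\log d\to\infty$.

**Corollary 2 (Few-shot identification).** Assume the conditions of the lower bound in Theorem 2. Let $\widetilde A$ be any estimator of a new task's transition matrix that uses its support window $D$ and $M-1$ training windows. For some $\pi\in\Pi_\infty$,
$$\mathbb E\|\widetilde A-A\|_F^2-\mathbb E\big\|\mathbb E_\pi[A\mid D]-A\big\|_F^2\ge c\,2^{-176\kappa}.$$
In particular, no meta-learner has excess error at most $d^{C}M^{-c}$ uniformly over $\Pi_\infty$.

## 5 Discussion

### 5.1 The Role of Non-Normality

For symmetric $A$ we have $A=C_1-C_3$, as in Robinson's scalar model. Stationary windows with $T=3$ then give the rate $M^{-1/2}$ in every dimension. For normal $A$, substituting $\Gamma=(I-AA^\top)^{-1}$ verifies
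$$A=C_1C_0-2C_2C_1^\top+C_3C_2^\top,$$
so products of two covariances suffice. The unbounded hierarchy in Theorem 1 is a consequence of non-normality, and scalar models give no sign of it.

### 5.2 Identification with Unlimited Tasks

Let $q(x_1,\dots,x_5\mid x)$ be the conditional density of the five states that follow the first observed state $x$. Since $A$ is bounded, $q$ extends to an entire function of $x_1,\dots,x_5$. At the complex point below, the terms $\pm\|Ax\|^2$ in the exponent cancel:
$$q(0,\mathrm ix,0,\zeta,\zeta'\mid x)=(2\pi)^{-5d/2}e^{(\|x\|^2-\|\zeta\|^2)/2}\,\mathbb E\big[e^{-\|\zeta'-A\zeta\|^2/2}\mid x\big].$$
The mixed derivative at $\zeta=\zeta'=0$ determines $\mathbb E[A\mid x]$, and hence $W$. The mean is therefore identified for $T\ge5$ in every dimension.

### 5.3 Scope

Theorem 1 is sharp up to constants. In Theorem 2 the constants in the two exponents do not match, and windows with $T>d/\log^2d$ are not covered. The upper bound there also needs $T\ge\log^3d$.

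The hard environments are not matrix-normal, so the lower bounds do not apply when that family is correctly specified. Our constants are large, and we make no numerical claim about the fMRI benchmark of Huang and Michailidis (2026).

## 6 Conclusion

Restarted trajectories and windows of running trajectories are not interchangeable in meta-learning, even for systems that mix quickly. With the first transition, the prior mean is learned at a dimension-free rate. Without it, each additional layer of depth can cost a factor $d/T$ in the number of tasks, and general systems require superpolynomially many. Where the experiment allows it, resetting each system and recording its first response removes this cost.

## A Technical Appendix

### A.1 Standard Facts

**(F1)** Call a density $\lambda$-log-concave if it equals $\exp(-\lambda\|x\|^2/2-g(x))$ with $g$ convex. Marginals inherit this property (Brascamp and Lieb, 1976). If $\mu$ has it, then any $\mu'$ admits a coupling with $\mu$ such that $\mathbb E\|X'-X\|^2\le(2/\lambda)\,\mathrm{KL}(\mu'\|\mu)$. This is Talagrand's inequality (Otto and Villani, 2000).

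**(F2)** On symmetric matrices, $\operatorname{tr}f(S)$ inherits convexity and monotonicity from $f$. For $f\in C^1$ its gradient is $f'(S)$. Also $\|g(S)-g(S')\|_F\le\operatorname{Lip}(g)\|S-S'\|_F$ (Bhatia, 1997).

**(F3)** The unit sphere of $\mathbb R^n$ has a $\frac14$-net of size at most $9^n$. An operator norm is at most twice the maximum of the bilinear form over such nets. For a symmetric matrix, the quadratic form suffices.

**(F4)** If two parameter values differ by $2\delta$ and the data laws are within total variation $\frac12$, every estimator has expected absolute error at least $\delta/2$ under one of them (Le Cam).

Given $A$, a stacked trajectory equals $(I-\mathsf S\otimes A)^{-1}$ applied to a standard Gaussian vector, where $\mathsf S$ is the time shift. Hence every window has positive definite covariance at most $4I$. Also $\operatorname{Cov}(x_t)\preceq\Gamma\preceq\frac43I$, and $\|C_h\|\le\frac23$ for $h\ge1$.

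### A.2 Proof of Proposition 1

The matrix $x_1x_0^\top$ has conditional mean $A$. By Cauchy–Schwarz, its entries have second moment at most $3\cdot\frac54<4$. Averaging over tasks gives the upper bound.

For the lower bound, let $A\in\{\pm\frac12e_2e_1^\top\}$. Give the positive sign probability $\frac12+\delta$ under one environment and $\frac12-\delta$ under the other, where $\delta=1/(8\sqrt M)$. Then $W_{21}=\pm\delta$. Even if every $A_m$ is revealed, the KL divergence is at most $11M\delta^2$. Pinsker's inequality and (F4) finish the proof. ∎

### A.3 Proof of Proposition 2

Condition on $A$. Block $i$ uses states between times $s_i$ and $s_i+2\ell$, and is preceded by a gap of $\ell$ steps.

Started from $x$, the state after $\ell$ steps is Gaussian with mean $A^\ell x$ and covariance at least $I$. Starting instead from an independent $x'\sim\mathcal N(0,\Gamma)$ gives the stationary law. The expected total variation distance between these laws is at most
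$$\tfrac12\mathbb E\|A^\ell(x-x')\|\le\sqrt d\,\alpha_\ell.$$
By the Markov property, we may replace all $M(k+1)$ blocks by conditionally independent stationary blocks. The loss is at most $1$, so this costs at most the last term of the bound.

After the replacement, $\mathbb E[\widehat A\mid A]$ is the sum in (1). It differs from $A$ by at most $\alpha_{k+2}(2/3)^{k+1}$ in norm, and has norm at most $1$.

For unit vectors $\zeta,\zeta'$, the variable $\zeta^\top\widehat C_h^{(i)}\zeta'$ is a Gaussian quadratic form whose matrix has squared Frobenius norm $1/\ell$. Its variance is at most $2\cdot4^2/\ell=32/\ell$. Hence each factor $Z$ in $\widehat A$ satisfies $\mathbb E\|Z\zeta\|^2\le1+32d/\ell\le\varrho$.

For independent factors $Z_i$ with means $\bar Z_i$,
$$Z_0\cdots Z_j-\bar Z_0\cdots\bar Z_j=\sum_{i=0}^j\bar Z_0\cdots\bar Z_{i-1}(Z_i-\bar Z_i)Z_{i+1}\cdots Z_j .$$
The summands are uncorrelated and $\|\bar Z_i\|\le1$. An entry of the product therefore has variance at most
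$$\sum_{i=0}^j\frac{32}{\ell}\varrho^{j-i}\le\frac{33\varrho^j}{\ell}.$$
Summing standard deviations over $j\le k$ gives $\operatorname{Var}(\widehat A_{21}\mid A)\le49\varrho^k/\ell$. The variance between tasks is at most $1$. Average over tasks, and note that clipping cannot increase the error. ∎

### A.4 Proof of Lemma 1

**The representation.** We let the letters act on formal linear combinations of strings. A string of level $i<k$ is $\mathtt e$ followed by $i$ symbols from $\{\mathtt e,\mathtt g\}$. A string of level $k$ is a string of level $k-1$ followed by $*$.

Define an operator $\mathsf n$ by
$$\mathsf n(\sigma\mathtt g)=\sigma\mathtt e,\qquad \mathsf n(\sigma\mathtt e)=0,\qquad \mathsf n(\sigma*)=\sigma*,$$
including $\mathsf n\mathtt e=0$, and put $\mathsf q=\mathsf n-1$.

The letter $\mathsf b$ appends $\mathtt g$ on levels below $k-1$, appends $*$ on level $k-1$, and vanishes on level $k$. The letter $\mathsf a$ acts by $\mathsf a\mathtt e=0$ and $\mathsf a(\sigma x)=\mathsf q\sigma$, for any nonempty $\sigma$ and any last symbol $x$. Checking each level gives
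$$\mathsf{ab}=\mathsf q,\qquad \mathsf a\mathsf q\mathsf b=0.\tag{2}$$

Define $\varphi(w)$ as the coefficient of the string $\mathtt e$ in $w\mathtt e$.

**Part 1.** The letter $\mathsf b$ raises the level by one and $\mathsf a$ lowers it by one. Both have $\ell^1$ operator norm at most $2$. This gives all three assertions.

**Part 2.** An admissible word of height $0$ is a balanced bracket word, with $\mathsf a$ opening and $\mathsf b$ closing. It therefore encodes a forest.

On each level, any polynomial in $\mathsf q$ has the form $\alpha+\alpha'\mathsf q$, because $\mathsf n^2=0$ below level $k$ and $\mathsf q=0$ on level $k$. By (2), $\mathsf a(\alpha+\alpha'\mathsf q)\mathsf b=\alpha\mathsf q$. By induction, every tree acts on each level as a multiple of $\mathsf q$. It then follows from (2) that a vertex with exactly one child makes the word act as zero.

Leaves correspond to occurrences of $\mathsf{ab}$, so a word in $\mathcal W_k$ has at most $k$ leaves. A forest with at most $k$ leaves and no vertex with exactly one child has fewer than $2k$ vertices. Thus $\varphi(w)\neq0$ implies $|w|<4k$.

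**Part 3.** By (2), $\mathsf a^2\mathsf b^2=0$, so $\sum_{j\le t}\mathsf a^j\mathsf b^j=\mathsf n$ for every $t\ge1$. For $s,t\ge1$, the polynomial $c_{s,t}$ therefore acts as $\mathsf a^{s-t}\mathsf n$ if $s\ge t$, and as $\mathsf n\mathsf b^{t-s}$ if $s<t$.

Let $g(\sigma)$ count the symbols of $\sigma$ other than $\mathtt e$. For $\sigma$ of level $i$, set
$$\Phi(\sigma)=\begin{cases}g(\sigma)+k+1-i&\text{if $\sigma$ ends in }\mathtt e,\\ g(\sigma)&\text{otherwise.}\end{cases}$$
We claim that each such $c_{s,t}$ maps $\sigma$ to strings whose potential is at least $\Phi(\sigma)-1$. We also claim that it produces the string $\mathtt e$ only if $\Phi(\sigma)=1$. There are three cases.

- For $h\ge1$, $\mathsf n\mathsf b^h\sigma$ is zero, $\sigma\mathtt g^{h-1}\mathtt e$, or $\sigma\mathtt g^{h-1}*$. In the last two cases the level is positive and the potential is $g(\sigma)+k-i\ge\Phi(\sigma)-1$.
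- If $\mathsf n\sigma\ne0$, it has positive level and potential at least $\Phi(\sigma)$.
- For $h\ge1$, we have $\mathsf a^h\mathsf n\sigma=0$ unless $\sigma=\tau\mathtt e^{h-1}x$ with $\tau$ nonempty and $x\ne\mathtt e$. This follows from $\mathsf a\mathsf q(\tau\mathtt g)=0$ and $\mathsf a\mathsf q(\tau\mathtt e)=-\mathsf q\tau$. In the remaining case the result is $\pm\mathsf q\tau$, whose strings have potential at least $g(\tau)=\Phi(\sigma)-1$. The result has level $0$ only if $\tau=\mathtt e$, and then $\Phi(\sigma)=1$.

Since $\Phi(\mathtt e)=k+1$, after at most $k-1$ factors every string has potential at least $2$. One more factor cannot produce $\mathtt e$. This also holds if the last factor applied is $c_{0,t}=\mathsf b^t$, which raises the level. ∎

### A.5 Proof of Lemma 2

Let $\mathcal T$ be the set of admissible words of length at most $8k$, and let $p=|\mathcal T|$. Index the basis of $\mathbb R^p$ by $\mathcal T$, with the empty word first, and put $e_v=0$ for $v\notin\mathcal T$.

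For a letter $x$, write $\bar x$ for the other letter and set $L_xe_v=e_{xv}$. Define $J=L_{\mathsf a}+L_{\mathsf b}^\top$. Then $\|J\|\le2$. Also $J$ lowers height by one, so $J^{k+1}=0$. Each letter acts by
$$x(J)e_v=e_{xv}+\mathbf 1\{v=\bar xv'\}\,e_{v'} .$$

Define polynomials $P_v$ by the parallel recursion
$$P_\emptyset=1,\qquad xP_v=P_{xv}+\mathbf 1\{v=\bar xv'\}P_{v'} .$$
Thus $P_v$ is a signed sum of at most $2^{|v|}$ words, each obtained from $v$ by deleting disjoint adjacent pairs of unequal letters. These words have the same height as $v$. If $v\in\mathcal W_k$, they have length at least $|v|-4k$, because $v$ has at most $2k$ changes of letter.

Put $\psi(w)=8^{|w|}\varphi(w)$, extended linearly, and $\gamma_v=\psi(P_v)$. We prove by induction on $|w|$ that
$$\gamma^\top w(J)e_v=\psi(wP_v)\qquad\text{whenever }v\in\mathcal T\text{ and }wv\in\mathcal W_k .\tag{3}$$

For the empty word, (3) is the definition of $\gamma$. Write $w=w'x$. The two recursions agree, so it suffices to show that $\psi(w'P_{xv})=0$ when $xv\notin\mathcal T$.

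- If $xv$ is inadmissible, its height lies outside $[0,k]$. Every word of $w'P_{xv}$ has a suffix of that height, and Lemma 1(1) applies.
- Otherwise $|xv|=8k+1$. Every word of $w'P_{xv}$ lies in $\mathcal W_k$ and has length greater than $4k$, and Lemma 1(2) applies.

This proves (3). With $F=J/8$, it gives $\gamma^\top w(F)e_1=\varphi(w)$ on $\mathcal W_k$.

Finally, $\gamma_\emptyset=1$ and $|\gamma_v|\le32^{|v|}$, so $1\le\|\gamma\|\le2^{44k+1}$. Take $\epsilon_k=1/(4\|\gamma\|)$ and $\beta=\epsilon_k\gamma$. ∎

### A.6 Proof of Proposition 3

We first replace Wishart noise by a close approximation with full support.

**Lemma 3 (Regularized Wishart law).** Let $\omega=\nu-n-1\ge1$. There is a density proportional to $e^{-\Psi}$ on symmetric $n\times n$ matrices such that:

1. its translates by $G$ and $G'$ have KL divergence at most $\|G-G'\|_F^2/(2\omega)$;
2. for every $S$, the map $H\mapsto\Psi(S-H^\top H)+\frac1{16}\|H\|_F^2$ is convex;
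3. it is within total variation $2\cdot9^ne^{-\omega/2048}$ of the Wishart law with $\nu$ degrees of freedom and identity scale.

*Proof.* The Wishart density is proportional to $e^{-\operatorname{tr}f_0(S)}$, where $f_0(x)=\frac12(x-\omega\log x)$ for $x>0$ and $f_0=\infty$ otherwise. Let $f=f_0$ on $\mathcal I=[8\omega/9,8\omega/7]$, and continue $f$ along its tangents outside $\mathcal I$.

Then $f$ is convex, $f\le f_0$, and $f'$ is $(1/\omega)$-Lipschitz. Moreover $|f'|\le\frac1{16}$, with equality outside $\mathcal I$. Put $\Psi=\operatorname{tr}f$, and let $\Xi$ have density proportional to $e^{-\Psi}$. By (F2),
$$\Psi(S+E)\le\Psi(S)+\langle f'(S),E\rangle+\|E\|_F^2/(2\omega).\tag{4}$$

Integration by parts gives $\mathbb Ef'(\Xi)=0$, so (4) proves part 1.

For part 2, the map $S\mapsto\Psi(S)-\frac1{16}\operatorname{tr}S$ is convex and nonincreasing. Compose it with the matrix-concave map $H\mapsto S-H^\top H$.

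For part 3, the identity $\mathbb Ee^{\Psi(\Xi)-\Psi(\Xi-E)}=1$ and (4) give
$$\mathbb Ee^{\langle f'(\Xi),E\rangle}\le e^{\|E\|_F^2/(2\omega)}.$$
Take $E$ of rank one and apply Chernoff's bound and (F3). This gives
$$\mathbb P\big(\|f'(\Xi)\|\ge\tfrac1{16}\big)\le2\cdot9^ne^{-\omega/2048},$$
which bounds the probability that $\Xi$ has an eigenvalue outside $\mathcal I$. When all eigenvalues lie in $\mathcal I$, the two unnormalized densities agree. The Wishart normalizing constant is the smaller one, so the Wishart density is the larger one there. Part 3 follows. ∎

We now prove the proposition. Put $n=T+1$. By nilpotency, a stationary window has the same law as a window at a large finite offset, so assume $t_0<\infty$. Write $u,y\in\mathbb R^n$ for the windows of the two distinguished coordinates.

**Step 1: A chain of blocks.** Define $K_0=\mathbb Re_1$, $K_k=\mathbb R^p$, and
$$K_j=K_{j-1}+\sum_{s,t\ge1}c_{s,t}(F)K_{j-1}\qquad(1\le j<k).$$
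Let $H_j$ be the matrix with $n$ columns that records the window of $z$ in an orthonormal basis of $K_j\ominus K_{j-1}$.

Let $1\le j\le k$, $\zeta\in K_{j-1}$ and $s,t\ge1$. Then
$$\operatorname{Cov}(z_s,\zeta^\top z_t)=c_{s,t}(F)\zeta\in K_j,\qquad \operatorname{Cov}(y_s,\zeta^\top z_t)=\theta\beta^\top c_{s-1,t}(F)\zeta=0 .$$
The last equality follows from Lemmas 1(3) and 2, since $\zeta$ is a combination of products of at most $k-1$ covariances applied to $e_1$. All variables are jointly Gaussian, so
$$(u,H_1,\dots,H_{j-1})\ \text{ is independent of }\ (H_{j+1},\dots,H_k,y).\tag{5}$$

Changing the sign of $\theta$ amounts to changing the sign of $y$. By (5), negating all of $(H_{j+1},\dots,H_k,y)$ preserves the joint law of the variables in (5). Hence
$$\big(u,\ y,\ (H_i)_{i<j},\ (H_i^\top H_i)_{i>j}\big)\ \text{ has the same law under }\theta\text{ and }-\theta.\tag{6}$$

**Step 2: Reduction to Gram matrices.** The last $d-2$ rows of the observed window have the form $UY$. Here $U$ is independent of $(u,y,Y)$, and $Y$ stacks $H_1,\dots,H_k$ and $d-1-p$ independent standard Gaussian rows. Given $Y$, the law of $UY$ depends only on $Y^\top Y$.

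Split the Gaussian rows into $k$ groups of size $\nu=\lfloor(d-1-p)/k\rfloor$ and a remainder. The window can then be simulated, without knowing $\theta$, from
$$(u,y,S_1,\dots,S_k),\qquad S_j=H_j^\top H_j+\Xi_j,$$
where the $\Xi_j$ are independent Wishart matrices.

Since $\eta\le1$, taking $C_0$ large gives $\omega=\nu-n-1\ge d/(2k)\ge C_0\bar T/2$. Replace every $\Xi_j$ by the law in Lemma 3. Over all tasks and both signs, this costs at most $4Mk\,9^ne^{-\omega/2048}\le\frac18$ in total variation.

**Step 3: Contraction at each block.** For one task, let $D_j$ be the KL divergence between the laws, under $\theta$ and $-\theta$, of
$$(u,y,H_1,\dots,H_j,S_{j+1},\dots,S_k).$$
Revealing the whole process $z$ gives
$$D_k\le2\theta^2\sum_{s=t_0}^{t_0+T}\mathbb E(\beta^\top z_{s-1})^2\le T\theta^2 .$$

Fix $j$, and let $\mathcal C=(u,y,(H_i)_{i<j},(S_i)_{i>j})$. By (6), $\mathcal C$ has the same law under both signs. Let $\mu_\pm$ be the conditional laws of $H_j$ given $\mathcal C$. By the chain rule, $D_j=\mathbb E\,\mathrm{KL}(\mu_+\|\mu_-)$. Likewise, $D_{j-1}$ is the expected divergence between the conditional laws of $S_j$.

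Given $(u,y,(H_i)_{i<j})$, the blocks $H_j,\dots,H_k$ are Gaussian with precision at least $\frac14I$. Conditioning also on $(S_i)_{i>j}$ multiplies their density by $\prod_{i>j}e^{-\Psi(S_i-H_i^\top H_i)}$. By Lemma 3(2), the result is $\frac18$-log-concave, and by (F1) so is its marginal $\mu_-$.

Again by (F1), we can couple $H\sim\mu_+$ and $H'\sim\mu_-$ given $\mathcal C$ so that $\mathbb E\|H-H'\|_F^2\le16D_j$. Joint convexity of KL and Lemma 3(1) give
$$D_{j-1}\le\frac1{2\omega}\mathbb E\|H^\top H-H'^\top H'\|_F^2\le\frac1{2\omega}\mathbb E\big[(\|H\|+\|H'\|)^2\|H-H'\|_F^2\big].$$

Unconditionally, $H$ and $H'$ are centred Gaussian matrices with covariance at most $4I$. By (F3),
$$\mathbb P(\|H\|>\Lambda)\le2\cdot9^{p+n}e^{-\Lambda^2/32},$$
and the same holds for $H'$. Split the expectation according to whether $\max\{\|H\|,\|H'\|\}\le\Lambda$. On the complementary event, use Cauchy–Schwarz and $\mathbb E\|H\|_F^8\le Cd^8$. This yields
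$$D_{j-1}\le\frac{32\Lambda^2}{\omega}D_j+Cd^4\big(9^{p+n}e^{-\Lambda^2/32}\big)^{1/2}.$$

Choose $\Lambda^2=C_1\bar T$, with an absolute constant $C_1$ large enough that the last term is at most $1/(32dM)$. For $C_0\ge64C_1$, we obtain
$$D_{j-1}\le\eta D_j+\frac1{32dM}.$$

**Step 4: Conclusion.** Iterating, with $\eta\le1$ and $k\le d$, gives
$$MD_0\le MT\theta^2\eta^k+\tfrac1{32}\le\tfrac5{32}.$$
By Pinsker's inequality and Step 2, the total variation distance is at most $\sqrt{5/64}+\frac18<\frac12$. The risk bound follows from (F4). ∎

### A.7 Proof of Theorem 1

For the upper bound, apply Proposition 2 with $k=r-1$. Then $\ell\ge r+1$, so $\alpha_{k+2}=\alpha_\ell=0$. Also $\ell\ge T/(6r)$. The two remaining terms give the stated rate, and clipping bounds the error by $1$.

For the lower bound, Proposition 1 supplies the term $M^{-1/2}$. This suffices when $r=1$, or when $d/T$ is at most a constant depending on $r$.

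Otherwise take $k=r-1$. Since $T\ge\log(dM)$, we have $\eta\le C_rT/d\le1$ for a constant $C_r$ depending only on $r$. Apply Proposition 3 with
$$\theta^2=\min\{1,(8MT\eta^k)^{-1}\}.$$
Up to a factor depending on $r$, the resulting bound $\theta\epsilon_k/2$ is at least $\min\{1,\sqrt{d^{r-1}/(MT^r)}\}$. ∎

### A.8 Proof of Theorem 2

The hypotheses give $MT=(d/T)^\kappa$ and $\log M\le c\log^2d$.

**Lower bound.** Take $k=\lceil2\kappa\rceil+2$. For $c$ small and $d$ large,
$$2C_0k\le\log d\le\sqrt{d/T},\qquad 2C_0k\big(2^{8k}+\log(dM)\big)\le\sqrt d .$$
Hence $\eta\le\sqrt{T/d}$, and
$$MT\eta^k\le(d/T)^{\kappa-k/2}\le T/d\le\tfrac18 .$$
Proposition 3 with $\theta=1$ gives the bound $\epsilon_k/2\ge c\,2^{-88\kappa}$. Combine this with Proposition 1.

**Upper bound.** Apply Proposition 2 with $k=\lfloor\kappa/4\rfloor$. For $c$ small and $d$ large,
$$\ell\ge\frac{T}{6(k+1)}\ge2\log^2d,\qquad \varrho\le\frac{198(k+1)d}{T}\le(d/T)^2 .$$
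The first term in Proposition 2 is at most $3^{-(k+1)}\le3^{-\kappa/4}$. For the third term,
$$\frac{\varrho^k}{M\ell}\le6(k+1)(d/T)^{-\kappa/2}\le Ce^{-\kappa}.$$
The last term is at most $M(k+1)\sqrt d\,2^{-\ell}\le e^{-\log^2d}\le3^{-\kappa/4}$. ∎

### A.9 Proofs of Corollaries 1 and 2

For Corollary 1, note that $\kappa\asymp1+\log M/\log d$, with constants depending on $\gamma$. If $\kappa$ stays bounded along a subsequence, Theorem 2 bounds the risk away from zero along it. If $\kappa\to\infty$, discard tasks as needed so that $\kappa\le c\log d$ while still $\kappa\to\infty$. The upper bound then tends to zero.

For Corollary 2, the training windows are independent of the new task. The excess error therefore equals $\mathbb E\|\widetilde A-\mathbb E_\pi[A\mid D]\|_F^2$.

Use the environments $\pi_{\pm1}$ from Section A.8. Under them, the $(2,1)$ entry of the posterior mean is $\pm\epsilon_k$. The estimator uses $M$ windows in total, so Proposition 3, (F4) and Jensen's inequality show that the excess error is at least $\epsilon_k^2/4$ under one of the two.

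Finally, take $T=\lceil\sqrt d\rceil$ and $M=d^a$, with $a$ a large fixed integer. This lower bound stays bounded away from zero, whereas $d^CM^{-c}\to0$. ∎
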